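\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\lVert #1\rVert_*}
\newcommand{\ips}[1]{\langle #1\rangle_*}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Self-Interested Model Weighting Is Near-Minimax on Every D2D Network for High-Dimensional Estimation with Total-Variation Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In server-free Personalized Federated Learning (PFL), interference leaves each client with a few reliable neighbors, and the client weights their models only to reduce its own loss. We bound what this costs relative to a server that holds all the data. We study a rule in which each client transmits only its current model and fits at most $2M+1$ weights per round on held-out data, where $M$ is the maximum degree. Heterogeneity is measured by weighted total variation along the device-to-device (D2D) links. Consider Gaussian mean estimation in dimension $d$, on any connected network of $N$ clients whose links succeed with probability at least $\rho$, independently across rounds. For every choice of link weights, the worst-case sample-weighted risk after $T$ rounds is $O(\rho^{-1}\log N)$ times the centralized minimax risk. This holds once $T$ is of the order of the local error divided by the permitted dissimilarity of neighbors, provided $d\ge MT^2$. Clients know neither the link weights nor the network, and the upper bound needs only second-moment conditions. On a two-dimensional torus with balanced data, uniform link weights and $d\ge T^4$, the rule is within $O(\rho^{-2}\log(2T))$ of every $T$-round protocol, even one with unlimited messages. For smooth, strongly convex losses with condition number $\kappa$, we obtain the factor $O(\kappa\log N)$ after more rounds, assuming uncorrelated local errors, dissimilarity measured on gradients, and accurately fitted convex weights.
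\end{abstract}

\section{Introduction}
Federated Learning \cite{mcmahan} lets clients benefit from each other's data by exchanging models. When their distributions differ, each client wants a model of its own. The pFedWN framework of Ni, Ghazikor and Hashemi \cite{pfedwn} places this problem in an interference-limited D2D network. A client keeps the neighbors whose transmissions it can decode reliably, and weights their models according to how well they explain its own data.

The objective in \cite{pfedwn} is the average loss of all clients, but every weight is chosen in the interest of a single client. Nobody relays data or computes a gradient for anyone else. The experiments in \cite{pfedwn} also show that interference stops the number of reliable neighbors from growing with density. Distant data can therefore reach a client only through models that intermediate clients fitted for their own, different, purposes. The convergence bounds in \cite{pfedwn} end in an additive constant and do not quantify any gain from collaboration. This leaves open the question behind the design: \emph{How much worse off are self-interested clients with a few neighbors each than they would be under a server that sees all the data and knows which neighbors tend to be similar?}

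We show that, in the minimax sense and for total-variation heterogeneity, the loss is at most logarithmic on every network. The main reason is that two neighbors who weight each other optimally cannot disagree by more than their true parameters do. This lets us cancel the statistical errors of distant clients along any flow in the network. The flow appears only in the analysis, so we may choose it with full knowledge of the instance. Our contributions are the following:
\begin{itemize}
\item For squared loss and unbiased held-out estimates, we give a weighting rule with no step size and $O(M)$ stored models. Its risk is bounded in terms of an arbitrary flow, for arbitrary true parameters and local models, and with random link outages (Theorem~\ref{thm:flow}).
\item Our main result compares this rule with the best centralized estimator. On every connected network and every weighted total-variation class, the ratio of worst-case sample-weighted risks in the Gaussian model is $O(\rho^{-1}\log N)$ (Theorem~\ref{thm:main}). It requires $T\ge T_q$ and $d\ge MT^2$, where $T_q$ is a noise-to-heterogeneity ratio that involves neither the diameter nor a spectral gap.
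\item We prove the factor $O(\kappa\log N)$ for smooth, strongly convex losses and ordinary convex weights (Theorem~\ref{thm:convex}). It requires uncorrelated local errors, bounded total variation of the gradients, accurately fitted weights, and $\kappa^2T_q^2/\rho$ rounds.
\item On the two-dimensional torus, with balanced Gaussian data, uniform link weights, constant $\rho$ and $d\ge T^4$, the rule is optimal among all $T$-round protocols up to a logarithm (Theorem~\ref{thm:torus}).
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:solution} gives the rule and its guarantees, Section~\ref{sec:planar} treats a planar network, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Works}\label{sec:related}
\textbf{Personalized Federated Learning.} Collaboration weights have been fitted by expectation-maximization \cite{marfoq,sui,pfedwn} and by validation loss \cite{fomo}. Our rule belongs to the second family. The guarantees in \cite{even,kiselman} concern clients with direct access to their peers' gradients. On sparse graphs, existing theory analyzes cooperative procedures, such as message passing within similarity classes \cite{galante} and the minimization of a prescribed Laplacian or total-variation penalty \cite{sadiev,jung}. Donahue and Kleinberg \cite{donahue} prove a constant price of anarchy for coalition formation, with independent, identically distributed client parameters and no communication graph. Here the parameters are arbitrary, the graph is arbitrary, and no common objective is imposed.

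\textbf{Learning from Neighbors' Estimates.} The orthogonality arguments we use descend from agreement theorems \cite{aumann,aaronson}. Mossel, Olsman and Tamuz \cite{mot} show that Gaussian Bayesian agents who know the graph reach the pooled estimate within $2ND$ rounds, where $D$ is the diameter. Kearns, Roth and Ryu \cite{krr} study agents who regress on their predecessors' predictions, and matching lower bounds appear in \cite{pal,bateni}. In these works all agents estimate the same quantity. In PFL the targets differ, and agreement is not the goal.

\textbf{Total-Variation Denoising on Graphs.} Centralized total-variation denoising is near-minimax on grids \cite{hutter,sadhanala}. A bound for general graphs, which is minimax on bounded-degree trees, is given in \cite{padilla}. We borrow three ideas. Writing noise as the divergence of a flow is standard in this literature \cite{hutter,jung}. Zhang \cite{zhang} uses Kolmogorov widths to obtain near-minimax rates over linear images of the $\ell_1$ ball. R\"acke \cite{racke} constructs routings with logarithmic congestion. We are not aware of an earlier near-minimax guarantee covering every weighted graph, even for centralized total-variation denoising.

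\section{System Model}\label{sec:model}
\subsection{D2D Learning Model}
There are $N\ge2$ clients. Client $n$ has a fixed unknown parameter $\theta_n\in\R^d$. From $k_n$ samples it trains a local model $Y_n=\theta_n+\xi_n$ with $\E\|\xi_n\|^2<\infty$. Except in Theorem~\ref{thm:convex}, its excess loss at $\omega$ is $\|\omega-\theta_n\|^2$. In round $t$ it also has an estimate $V_n^t$ of $\theta_n$ from a small held-out batch. This covers mean estimation, and least-squares regression with a common, known feature covariance after whitening.

Our benchmark is the \emph{Gaussian model}. Client $n$ holds $2k_n$ samples from $\mathcal N(\theta_n,(\sigma^2/d)I)$, and all samples are independent. The first half has mean $Y_n$, so $\E\|\xi_n\|^2=\sigma_n^2$, where
\[
\sigma_n:=\sigma/\sqrt{k_n}.
\]
The second half yields $T$ independent estimates $V_n^t\sim\mathcal N(\theta_n,(T\sigma_n^2/d)I)$. If $T$ divides $k_n$, these are batch means. In general, draw independent $Z^t\sim\mathcal N(0,(T\sigma_n^2/d)I)$ and add $Z^t-T^{-1}\sum_rZ^r$ to the mean of the second half.

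For random vectors we write $\ips{X,X'}=\E\langle X,X'\rangle$ and $\rms{X}^2=\E\|X\|^2$. The letters $c,c_0,C$ denote positive absolute constants.

\subsection{Channel-Aware Neighbor Graph}
Neighbor selection produces an undirected graph $G$ with link set $\mathcal E$, which we assume is connected. Client $n$ has $M_n\le M$ neighbors, written $m\sim n$. In round $t$, link $e$ is either up ($\chi_e^t=1$) or down ($\chi_e^t=0$), and both endpoints learn which. A link that is up carries one model in each direction. For example, suppose that both endpoints apply the test of \cite{pfedwn}, which requires an error probability below $\epsilon$, and that acknowledgments are reliable. Then every selected link is up with probability at least $1-2\epsilon$.

\section{Problem Formulation and Proposed Solution}\label{sec:solution}
\subsection{PFL Problem Formulation}
We measure performance by the sample-weighted risk
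\[
R(\hat\omega,\theta)=\sum_nk_n\,\E\|\hat\omega_n-\theta_n\|^2 .
\]
In the Gaussian model the local models have risk $N\sigma^2$. For link weights $q_e>0$, define
\[
\Theta_q=\Big\{\theta:\sum_{e=\{n,m\}}q_e\|\theta_n-\theta_m\|\le1\Big\},\qquad
R^\star(q)=\inf_{\hat\theta}\sup_{\theta\in\Theta_q}R(\hat\theta,\theta).
\]
The infimum is over all estimators in the Gaussian model that know $q$ and see every sample. These classes allow gradual drift, groups with unknown boundaries, and isolated outliers. The \emph{price of self-interest} of a rule is its worst-case risk over $\Theta_q$ divided by $R^\star(q)$.

The relevant time scale is
\[
T_q=\max\Big\{1,\ \sum_{e=\{n,m\}}q_e(\sigma_n+\sigma_m)\Big\}.
\]
For instance, if $q_e=1/(h|\mathcal E|)$, then $\Theta_q$ says that neighbors differ by at most $h$ on average. With balanced data, $T_q=\max\{1,2\sigma_n/h\}$, whatever the size and shape of the network.

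\subsection{Proposed Weight Assignment Methodology}
In Algorithm~\ref{alg}, a client considers moving along its difference from its local model, its current disagreement with each neighbor, and its accumulated disagreement with each neighbor. It takes the combination that fits its own held-out estimate best. This is a least-squares problem with at most $2M_n+1$ real weights. The linearly increasing weights in the running sums are borrowed from accelerated primal--dual methods \cite{cp}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Self-interested weighting at client $n$}\label{alg}
$\omega_n^0=Y_n$, and $s_{nm}=0$ for all $m\sim n$\;
\For{$t=0,\dots,T-1$}{
Exchange $\omega_n^t$ over the links that are up\;
$s_{nm}\leftarrow s_{nm}+t\,\chi_{nm}^t(\omega_n^t-\omega_m^t)$ for all $m\sim n$\;
$\mathcal D_n^t=\operatorname{span}\{\,Y_n-\omega_n^t,\ \chi^t_{nm}(\omega_n^t-\omega_m^t),\ s_{nm}\ :\ m\sim n\,\}$\;
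$\omega_n^{t+1}=\arg\min\{\|\omega-V_n^t\|^2:\omega\in\omega_n^t+\mathcal D_n^t\}$\;
}
\KwRet $\hat\omega_n=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,\omega_n^t$\;
\end{algorithm}

To see why this pools information, suppose that no client can lower its true loss along any of these directions. Then the errors of two neighbors are both orthogonal to $\omega_n-\omega_m$. Subtracting the two relations gives $\|\omega_n-\omega_m\|\le\|\theta_n-\theta_m\|$. Orthogonality to $Y_n-\omega_n$ gives $\|\omega_n-\theta_n\|^2=\langle\omega_n-\theta_n,\xi_n\rangle$. The total loss is thus the correlation of the noise with a field that varies slowly over the network, and such a correlation is small.

\subsection{Convergence Analysis}
We use the following assumptions.
\begin{itemize}
\item \textbf{Assumption 1} (Links). \emph{The link states of a round are independent of all data and of earlier rounds. Link $e$ is up with a fixed probability $\rho_e\ge\rho>0$. Different links may be dependent.}
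\item \textbf{Assumption 2} (Held-out estimates). \emph{Given the local models, the link states and the held-out estimates of earlier rounds, $V_n^t$ has mean $\theta_n$ and covariance at most $v_nI$.}
\item \textbf{Assumption 3} (Local errors). \emph{$\rms{\xi_n}\le\sigma_n$, and $\ips{\xi_n,\xi_m}=0$ for $n\ne m$.}
\end{itemize}
The Gaussian model satisfies Assumptions 2 and 3 with $v_n=T\sigma_n^2/d$. The case $v_n=0$ describes exact best responses.

\subsubsection{Squared Loss}
Fix numbers $p_n>0$. A \emph{flow decomposition} consists of square-integrable vectors $a_n$ and $u_{nm}=-u_{mn}$, which are functions of the local models, such that
\begin{equation}\label{eq:flow}
p_n\xi_n=p_na_n+\sum_{m\sim n}u_{nm}\qquad\text{for all }n .
\end{equation}
The flow $u$ cancels local errors against each other, and $a$ is the remainder.

\begin{theorem}\label{thm:flow}
Under Assumptions 1 and 2, take any $p_n>0$ and any flow decomposition. Put $U_n=\rho^{-1}\sum_{m\sim n}\rms{u_{nm}}$ and $\nu_n=(2M_n+1)v_n$. Then, for every $\theta$ and $T\ge1$, Algorithm~\ref{alg} satisfies
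\begin{align}
\sum_np_n\rms{\hat\omega_n-\theta_n}^2\le{}&2\sum_np_n\rms{a_n}^2+\frac6\rho\sum_{\{n,m\}\in\mathcal E}\rms{u_{nm}}\,\|\theta_n-\theta_m\|\notag\\
&+\sum_n\min\Big\{\frac{8U_n^2}{p_nT^2},\frac{4U_n\rms{\xi_n}}T\Big\}
+\sum_n\Big(2p_n\nu_n+8U_n\sqrt{\nu_n/T}\Big).\label{eq:master}
\end{align}
Moreover, every client has $\rms{\hat\omega_n-\theta_n}^2\le\rms{\xi_n}^2+\nu_n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

The four terms are the costs of uncancelled noise, heterogeneity, finitely many rounds, and fitting the weights. It remains to find a flow whose cost is comparable to $R^\star(q)$.

Give $\R^N$ the inner product $(f,g)_k=\sum_nk_nf(n)g(n)$. For a nonempty proper subset $S$ of clients, let $q(\partial S)$ be the weight of the links leaving $S$, and call $\phi_S=\mathbf 1_S/q(\partial S)$ an \emph{atom}. For $1\le j\le N$, choose $j-1$ atoms that, together with $\mathbf 1$, span a parallelepiped of the largest volume. This volume is positive, because $\mathbf 1$ and the atoms span $\R^N$. Let $\mathcal V_j$ be the span of the $j$ chosen vectors, and set
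\[
D_j=\max_S\dist(\phi_S,\mathcal V_j),\qquad J=\min\{j:D_j\le\sigma j\}.
\]
Since $D_N=0$, the number $J$ exists. It acts as the effective number of distinct models in $\Theta_q$. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:route}
Under Assumption 3, for every $q$ there is a flow decomposition with $p_n=k_n$ such that
\[
\sum_nk_n\rms{a_n}^2\le\sigma^2J,\qquad \rms{u_e}\le c_0\,\sigma^2J\,q_e\log N\quad\text{for every link }e .
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
For every $q$ and $d\ge1$, we have $R^\star(q)\ge\sigma^2J/16$ and $J\ge N/(4T_q)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold with $v_n\le\sigma_n^2/(MT)$. In the Gaussian model this condition is $d\ge MT^2$. Then, on every connected network and simultaneously for all $q$ with $T_q\le T$, Algorithm~\ref{alg} satisfies
\[
\sup_{\theta\in\Theta_q}R(\hat\omega,\theta)\le\frac{C\log N}{\rho}\,R^\star(q).
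\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The algorithm does not depend on $q$. A given $\theta$ therefore enjoys the bound for the most favorable class with $T_q\le T$ that contains it. With exact best responses, there is no condition on $d$.

\subsubsection{Strongly Convex Loss}
We now allow a general loss $f_n$ with minimizer $\theta_n$.
\begin{itemize}
\item \textbf{Assumption 4} (Losses). \emph{Each $f_n$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$ and $\zeta_{nm}=\sup_x\|\nabla f_n(x)-\nabla f_m(x)\|$.}
\item \textbf{Assumption 5} (Convex weights). \emph{Starting from $\omega_n^0=Y_n$, client $n$ chooses $\omega_n^{t+1}$ in the convex hull of $Y_n$, $\omega_n^t$ and the models received in round $t$. In expectation, $f_n(\omega_n^{t+1})$ exceeds the minimum over this hull by at most $L\sigma_n^2/(2T)$.}
\end{itemize}
This is the aggregation step of \cite{pfedwn} with two changes: $Y_n$ is kept as a candidate in place of further local training, and the weights are chosen by loss.

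\begin{theorem}\label{thm:convex}
Let Assumptions 1, 3, 4 and 5 hold. Suppose that $\sum_eq_e\zeta_e\le\mu$ and $T\ge\kappa^2T_q^2/\rho$. Then $\bar\omega_n=T^{-1}\sum_{t<T}\omega_n^t$ satisfies
\[
\sum_nk_n\,\E\big[f_n(\bar\omega_n)-f_n(\theta_n)\big]\le CL\log N\cdot R^\star(q).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

These problems include the Gaussian model with $f_n(\omega)=\frac\mu2\|\omega-\theta_n\|^2$ and $\theta\in\Theta_q$. On that subclass, no centralized estimator has worst-case excess loss below $\mu R^\star(q)/2$. The price of self-interest is therefore $O(\kappa\log N)$.

\section{Evaluation on a Planar Network}\label{sec:planar}
We next ask whether self-interest also costs rounds. As a model of a planar deployment without boundary effects, take the $\sqrt N\times\sqrt N$ torus with $\sqrt N\ge3$. Let all $k_n$ be equal, and write $\sigma_0$ for the common value of $\sigma_n$. Let $\Theta(h)$ be the set of $\theta$ for which the average of $\|\theta_n-\theta_m\|$ over the $2N$ links is at most $h$.

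\begin{theorem}\label{thm:torus}
Let $h\ge0$, $T\ge1$, $\ell=\log(1+2T^2)$ and $h_0=\min\{h,\sigma_0\}$.
\begin{enumerate}
\item Let Assumptions 1--3 hold with $v_n\le\sigma_0^2/T^3$, which in the Gaussian model means $d\ge T^4$. For all $\theta\in\Theta(h)$, Algorithm~\ref{alg} satisfies
\[
\frac1N\sum_n\E\|\hat\omega_n-\theta_n\|^2\le C\Big(\frac{\sigma_0^2}N+\frac{\sigma_0h_0\sqrt\ell}{\rho}+\frac{\sigma_0^2\,\ell}{\rho^2T^2}\Big).
\]
\item In the Gaussian model, every $T$-round protocol has worst-case average risk over $\Theta(h)$ at least $c\,(\sigma_0^2/N+\sigma_0h_0+\sigma_0^2/T^2)$. This holds even with perfect links and unlimited messages.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:torus}.
\end{proof}

For identical clients, constant $\rho$ and $T\le\sqrt N$, the average error thus falls by a factor of order $T^2/\ell$, although each client has only four neighbors.

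Adapting the weights is essential, as is known in the centralized setting \cite{sadhanala}. Take the Gaussian model, $h=\sigma_0/\sqrt N$, and any rule $\hat\theta_n=\sum_mW_{nm}Y_m$ with a fixed matrix $W$. If all $W_{nn}>1/2$, the average variance is at least $\sigma_0^2/4$. Otherwise, give a client with $W_{nn}\le1/2$ a parameter of norm $\sigma_0\sqrt N/2$, and set all others to zero. This lies in $\Theta(h)$ and has average squared bias at least $\sigma_0^2/16$. In contrast, Theorem~\ref{thm:torus} gives $O(\sigma_0^2\log N/\sqrt N)$ for constant $\rho$, $T=\lceil N^{1/4}\rceil$ and $d\ge T^4$.

\section{Conclusion}\label{sec:conclusion}
Under the conditions of Theorem~\ref{thm:main}, clients that exchange only their own models, and weight them only for their own benefit, come within $O(\rho^{-1}\log N)$ of the centralized minimax risk on every network. The comparison is between worst cases over classes that measure similarity along links. It promises no pooling between similar clients that are connected only through dissimilar ones. We have not analyzed expectation-maximization weights, quantized messages or non-convex losses. We also do not know whether the factor $\log N$ is necessary.

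\appendices
\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}
Append a fictitious round $t=T$ with $V_n^T=\theta_n$, which does not change the output. Write
\[
x_n^t=\omega_n^t-\theta_n,\qquad B=\frac{T(T+1)}2,\qquad E_n=\frac1B\sum_{t=1}^Tt\,\rms{x_n^t}^2 .
\]
By convexity, $\rms{\hat\omega_n-\theta_n}^2\le E_n$.

\textbf{(1) Orthogonality.} Let $\omega^\circ$ be the projection of $\theta_n$ onto $\omega_n^t+\mathcal D_n^t$, and let $z$ be the projection of $V_n^t-\theta_n$ onto $\mathcal D_n^t$. Then $\omega_n^{t+1}=\omega^\circ+z$ and $\omega^\circ-\theta_n\perp\mathcal D_n^t$. By Assumption 2, $z$ has conditional mean zero and $\rms z^2\le\nu_n$. Since $Y_n\in\omega_n^t+\mathcal D_n^t$,
\begin{equation}\label{eq:safe}
\rms{x_n^{t+1}}^2\le\rms{\xi_n}^2+\nu_n .
\end{equation}
This proves the last claim of the theorem, and shows that all iterates are square-integrable. For any square-integrable $y\in\mathcal D_n^t$ that is determined before the held-out estimates of round $t$ are used,
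\begin{equation}\label{eq:orth}
\ips{x_n^{t+1},y}=0 .
\end{equation}
Applying this to $\omega^\circ-Y_n$ and to $\omega^\circ-\omega_n^t$ gives
\begin{equation}\label{eq:self}
\ips{x_n^{t+1},\omega_n^{t+1}-Y_n}=\ips{x_n^{t+1},\omega_n^{t+1}-\omega_n^t}=\rms z^2\le\nu_n .
\end{equation}

\textbf{(2) Movement of one client.} By \eqref{eq:self},
\[
\rms{\omega_n^{t+1}-\omega_n^t}^2\le\rms{x_n^t}^2-\rms{x_n^{t+1}}^2+2\nu_n .
\]
Multiply by $t^2$ and sum by parts. Since $t^2-(t-1)^2\le2t$ and $\sum_{t\le T}t^2\le TB$,
\[
H_n^2:=\sum_{t=1}^Tt^2\rms{\omega_n^{t+1}-\omega_n^t}^2\le2B(E_n+T\nu_n).
\]
As $B\ge T^2/2$, it follows that
\begin{equation}\label{eq:move}
H_n/B\le2\sqrt{E_n}/T+2\sqrt{\nu_n/T}.
\end{equation}

\textbf{(3) Disagreement on one link.} Fix $e=\{n,m\}$ and write
\[
\delta^t=\omega_n^t-\omega_m^t,\qquad\eta=\theta_n-\theta_m,\qquad s^t=\sum_{r=0}^tr\chi_e^r\delta^r .
\]
Both $\chi_e^t\delta^t$ and $s^t$ lie in $\mathcal D_n^t\cap\mathcal D_m^t$. Subtracting \eqref{eq:orth} for $m$ from \eqref{eq:orth} for $n$ gives
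\begin{equation}\label{eq:edge}
\ips{\delta^{t+1}-\eta,\chi_e^t\delta^t}=0,\qquad\ips{\delta^{t+1}-\eta,s^t}=0 .
\end{equation}
The first identity yields $\rms{\chi_e^t\delta^t}^2=\ips{\delta^t-\delta^{t+1}+\eta,\chi_e^t\delta^t}$, so
\[
\rms{\chi_e^t\delta^t}\le\rms{\delta^{t+1}-\delta^t}+\|\eta\| .
\]
Put $b_t^2=\sum_{r\le t}r^2\rms{\chi_e^r\delta^r}^2$. Minkowski's inequality gives $b_T\le H_n+H_m+B\|\eta\|$.

By Assumption 1 and the second identity in \eqref{eq:edge},
\[
\ips{s^{t-1},\chi_e^t\delta^t}=\rho_e\ips{s^{t-1},\delta^t}=\rho_e\ips{s^{t-1},\eta}.
\]
Hence
\[
\rms{s^t}^2\le\big(\rms{s^{t-1}}+t\|\eta\|\big)^2+b_t^2-b_{t-1}^2 .
\]
For $y\ge0$ we have $(y+b_{t-1})^2+b_t^2-b_{t-1}^2\le(y+b_t)^2$. Induction from $s^0=0$ therefore gives $\rms{s^t}\le\frac{t(t+1)}2\|\eta\|+b_t$. In particular,
\[
\rms{s^T}\le2B\|\eta\|+H_n+H_m .
\]
The state $\chi_e^t$ is independent of $(\delta^t,u_{nm})$, so
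\begin{equation}\label{eq:link}
\frac1B\sum_{t=1}^Tt\,\ips{x_n^t-x_m^t,u_{nm}}
=\frac{\ips{s^T,u_{nm}}}{\rho_eB}-\ips{\eta,u_{nm}}
\le\frac{\rms{u_{nm}}}\rho\Big(3\|\eta\|+\frac{H_n+H_m}B\Big).
\end{equation}

\textbf{(4) Summation.} Since $\omega_n^t-Y_n=x_n^t-\xi_n$, \eqref{eq:self} gives $\rms{x_n^t}^2\le\nu_n+\ips{x_n^t,\xi_n}$ for $t\ge1$. Multiply by $p_nt/B$, sum over $n$ and $t$, and apply \eqref{eq:flow} and \eqref{eq:link}:
\[
\sum_np_nE_n\le\sum_np_n\big(\nu_n+\rms{a_n}\sqrt{E_n}\big)+\frac3\rho\sum_{\{n,m\}\in\mathcal E}\rms{u_{nm}}\|\theta_n-\theta_m\|+\sum_n\frac{U_nH_n}B .
\]
We have $\rms{a_n}\sqrt{E_n}\le E_n/4+\rms{a_n}^2$. In \eqref{eq:move}, bound the term with $\sqrt{E_n}$ either by Young's inequality or by \eqref{eq:safe}. This gives
\[
\frac{U_nH_n}B\le\frac{p_nE_n}4+\min\Big\{\frac{4U_n^2}{p_nT^2},\frac{2U_n\rms{\xi_n}}T\Big\}+4U_n\sqrt{\nu_n/T}.
\]
Moving $\frac12\sum_np_nE_n$ to the left proves \eqref{eq:master}.\hfill$\square$

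\section{Proofs of the Lemmas}\label{app:lemmas}
We use the following theorem of R\"acke \cite{racke}; see also \cite{af}. A \emph{decomposition tree} is a tree whose leaves are the clients. Each internal node is mapped to a client, and each tree edge is mapped to a path of $G$ between the images of its ends. The tree path between two clients thus defines a walk in $G$. The theorem states that, for all positive capacities $q$, there is a distribution over decomposition trees such that every link $e$ satisfies
\begin{equation}\label{eq:racke}
\sum_{\{i,j\}\in\mathcal E}q_{ij}\,\E\big[\text{number of uses of $e$ by the walk from $i$ to $j$}\big]\le c_0\,q_e\log N .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
For $f\in\R^N$, let $\mathrm{TV}(f)=\sum_{\{i,j\}\in\mathcal E}q_{ij}|f(i)-f(j)|$. Up to a constant vector, $f$ equals $\int_{\min f}^{\max f}\mathbf 1_{\{f>y\}}\,dy$. Therefore
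\begin{equation}\label{eq:sob}
\dist(f,\mathcal V_J)\le D_J\int q(\partial\{f>y\})\,dy=D_J\,\mathrm{TV}(f)\le\sigma J\,\mathrm{TV}(f).
\end{equation}

Consider the walk from client $j$ to client $1$ in the random tree. Let $r_{nm}(j)$ be its expected number of steps from $n$ to $m$, minus its expected number of steps from $m$ to $n$. Then
\[
\sum_{m\sim n}r_{nm}(j)=\mathbf 1\{n=j\}-\mathbf 1\{n=1\}.
\]
The common parts of two tree paths cancel, so $r_{nm}(i)-r_{nm}(j)$ is the corresponding signed count for the walk from $i$ to $j$. By \eqref{eq:racke}, $\mathrm{TV}(r_{nm})\le c_0q_{nm}\log N$.

Let $P$ be the $(\cdot,\cdot)_k$-orthogonal projection onto $\mathcal V_J$, applied to each of the $d$ coordinates. Define
\[
a=P\xi,\qquad u_{nm}=\sum_jk_j\,r_{nm}(j)(\xi_j-a_j)=\sum_jk_j\,\big((I-P)r_{nm}\big)(j)\,\xi_j .
\]
Since $\mathbf 1\in\mathcal V_J$, we have $\sum_jk_j(\xi_j-a_j)=0$, and \eqref{eq:flow} follows.

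Assumption 3 gives $\rms{\sum_jk_jf(j)\xi_j}^2\le\sigma^2(f,f)_k$ for every $f\in\R^N$. Summing over an orthonormal basis of $\mathcal V_J$ gives $\sum_nk_n\rms{a_n}^2\le\sigma^2J$. Taking $f=(I-P)r_{nm}$ and using \eqref{eq:sob} gives the bound on $\rms{u_{nm}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The class $\Theta_q$ contains every $\theta$ with $\theta_1=\dots=\theta_N$. On this subclass the pooled mean is minimax and has risk $\sigma^2/2$. This proves the first claim for $J\le8$.

Suppose that $J>8$. Put $i=J-2$, and let $\phi_1,\dots,\phi_i$ be the atoms that define $\mathcal V_{J-1}$. We use the maximal-volume argument from Auerbach's lemma. Let $\mathcal W_l$ be the span of $\mathbf 1$ and these atoms with $\phi_l$ omitted. Exchanging $\phi_l$ for another atom cannot increase the volume, so
\[
\dist(\phi_l,\mathcal W_l)\ge\max_S\dist(\phi_S,\mathcal W_l)\ge D_{J-1}>\sigma i .
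\]
Let $\Gamma$ be the Gram matrix of $\phi_1,\dots,\phi_i$, with eigenvalues $\gamma_l$. The entry $(\Gamma^{-1})_{ll}$ is the inverse squared distance from $\phi_l$ to the span of the other atoms. Hence
\begin{equation}\label{eq:gram}
\frac1i\sum_l\frac1{\gamma_l}\le\frac1{\sigma^2i^2}.
\end{equation}

Let $\theta_n=\sum_l\phi_l(n)\beta_l$ with $\beta_l\in\R^d$. Draw all coordinates of the $\beta_l$ independently from the density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, where $b=1/(i\sqrt d)$. Then $\|\beta_l\|\le1/i$ and $\mathrm{TV}(\phi_l)=1$, so $\theta\in\Theta_q$.

Projecting an estimator onto the span of the $\phi_l$ does not increase its loss, so we may assume that it estimates $\beta$. For each of the $d$ coordinates, the data have Fisher information $(2d/\sigma^2)\Gamma$ and the prior has Fisher information $\pi^2i^2d\,I$. The van Trees inequality \cite{vantrees} bounds the Bayes mean-square error matrix from below by the inverse of the sum of these matrices. With Jensen's inequality and \eqref{eq:gram}, this gives
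\[
R^\star(q)\ge d\,\tr\Big[\Gamma\Big(\frac{2d}{\sigma^2}\Gamma+\pi^2i^2d\,I\Big)^{-1}\Big]
=\sum_l\frac1{2/\sigma^2+\pi^2i^2/\gamma_l}\ge\frac{\sigma^2(J-2)}{2+\pi^2}\ge\frac{\sigma^2J}{16}.
\]

The second claim is immediate if $J>N/4$, so suppose that $J\le N/4$. The numbers $y_n=\sigma_nq(\partial\{n\})$ sum to at most $T_q$. At least $N/2$ clients therefore have $y_n\le2T_q/N$. Their atoms $\phi_{\{n\}}$ are orthogonal, with norms $\sigma/y_n\ge\sigma N/(2T_q)$. After normalization, their squared projections onto $\mathcal V_J$ sum to at most $J\le N/4$, so one of these is at most $1/2$. Thus $\sigma J\ge D_J\ge\sigma N/(2\sqrt2\,T_q)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Apply Theorem~\ref{thm:flow} with $p_n=k_n$ and the decomposition of Lemma~\ref{lem:route}. Put $\Lambda=c_0\sigma^2J\rho^{-1}\log N$.

The first term of \eqref{eq:master} is at most $2\sigma^2J$. For $\theta\in\Theta_q$, the second is at most $6\Lambda$. Next, $\nu_n\le3Mv_n\le3\sigma_n^2/T$, and
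\[
\sum_nU_n\sigma_n\le\Lambda\sum_{e=\{n,m\}}q_e(\sigma_n+\sigma_m)\le\Lambda T .
\]
The last two terms therefore total at most $(4+8\sqrt3)\Lambda+6N\sigma^2/T$. Lemma~\ref{lem:lower} gives $N/T\le4J$ and $\sigma^2J\le16R^\star(q)$. Hence
\[
R(\hat\omega,\theta)\le26\,\sigma^2J+24\Lambda\le16\Big(26+\frac{24c_0\log N}\rho\Big)R^\star(q),
\]
which proves the theorem.\hfill$\square$

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}
Draw $t$ uniformly from $\{0,\dots,T-1\}$, independently of everything else, and include it in all expectations. Write $\omega_n=\omega_n^t$, $g_n=\nabla f_n(\omega_n)$ and $\Phi_n=\E[f_n(\omega_n)-f_n(\theta_n)]$. By convexity it suffices to bound $\sum_nk_n\Phi_n$.

Let $\Delta_n\ge0$ be $f_n(\omega_n)$ minus the minimum of $f_n$ over the hull of round $t$. The expected excess loss of $Y_n$ is at most $L\sigma_n^2/2$, and $Y_n$ belongs to every hull. Assumption 5 and telescoping give
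\begin{equation}\label{eq:gap}
\Phi_n\le L\sigma_n^2,\qquad\E\Delta_n\le L\sigma_n^2/T .
\end{equation}

\textbf{(1) Moving toward the local model.} By strong convexity and \eqref{eq:gap}, $\rms{\omega_n-\theta_n}^2\le2\kappa\sigma_n^2$. Thus $\rms{\omega_n-Y_n}^2\le6\kappa\sigma_n^2$. For $\tau\in(0,1]$, the point $\omega_n-\tau(\omega_n-Y_n)$ lies in the hull, so smoothness gives
\[
\E\Delta_n\ge\tau\ips{g_n,\omega_n-Y_n}-3L\tau^2\kappa\sigma_n^2 .
\]
Taking $\tau=(\kappa T)^{-1/2}$, we obtain
\begin{equation}\label{eq:own}
\ips{g_n,\omega_n-Y_n}\le4L\sigma_n^2\sqrt{\kappa/T}\le4L\sigma_n^2/T_q .
\end{equation}

\textbf{(2) Moving toward a neighbor.} Fix $e=\{n,m\}$, and let $\delta=\omega_n-\omega_m$ and $\tau=\mu/(2L)$. If $e$ is up, then $\omega_n-\tau\delta$ and $\omega_m+\tau\delta$ lie in the respective hulls. Since $\langle g_n-g_m,\delta\rangle\ge\mu\|\delta\|^2-\zeta_e\|\delta\|$, in that case
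\[
\Delta_n+\Delta_m\ge\tau\langle g_n-g_m,\delta\rangle-L\tau^2\|\delta\|^2\ge\frac{\mu^2\|\delta\|^2-4\zeta_e^2}{8L}.
\]
The link state is independent of $\delta$, so \eqref{eq:gap} gives
\[
\mu^2\rms\delta^2\le4\zeta_e^2+\frac{8L^2(\sigma_n^2+\sigma_m^2)}{\rho T}.
\]
Using $T\ge\kappa^2T_q^2/\rho$, we conclude that
\begin{equation}\label{eq:grad}
\rms{g_n-g_m}\le L\rms\delta+\zeta_e\le3L\Big(\frac{\zeta_e}\mu+\frac{\sigma_n+\sigma_m}{T_q}\Big).
\end{equation}

\textbf{(3) Summation.} Smoothness and convexity give
\[
\Phi_n+\frac{\rms{g_n}^2}{2L}\le\ips{g_n,\omega_n-\theta_n}=\ips{g_n,\omega_n-Y_n}+\ips{g_n,\xi_n}.
\]
Multiply by $k_n$, sum over $n$, and insert the decomposition of Lemma~\ref{lem:route}. Use \eqref{eq:own}, \eqref{eq:grad} and $\ips{g_n,a_n}\le\rms{g_n}^2/(2L)+L\rms{a_n}^2/2$. This yields
\[
\sum_nk_n\Phi_n\le\frac{4LN\sigma^2}{T_q}+\frac{L\sigma^2J}2+6Lc_0\sigma^2J\log N .
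\]
The two bounds of Lemma~\ref{lem:lower} complete the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:torus}}\label{app:torus}
\textbf{(1) Upper bound.} Here $\nu_n\le9\sigma_0^2/T^3$. If $h>\sigma_0$, the last claim of Theorem~\ref{thm:flow} suffices, so assume $h\le\sigma_0$.

Let $\mathcal L$ be the Laplacian of the torus and let $\lambda=T^2$. With $p_n=1$, the vectors
\[
a=(I+\lambda\mathcal L)^{-1}\xi,\qquad u_{nm}=\lambda(a_n-a_m)
\]
satisfy \eqref{eq:flow}. The eigenvalues of $\mathcal L$ are
\[
4\sin^2(\pi i/\sqrt N)+4\sin^2(\pi i'/\sqrt N)\ge16(i^2+i'^2)/N,
\]
where $i,i'$ are integers in $(-\sqrt N/2,\sqrt N/2]$. At most $8y$ nonzero integer points have $i^2+i'^2\le y$. The $j$-th smallest nonzero eigenvalue is therefore at least $2j/N$. By Assumption 3,
\[
\sum_n\rms{a_n}^2\le\sigma_0^2\Big(1+\sum_{j\ge1}(1+2\lambda j/N)^{-2}\Big)\le\sigma_0^2\Big(1+\frac N{2T^2}\Big).
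\]
Each $u_e$ is a linear combination of the $\xi_j$. By symmetry, its coefficient vector has the same norm for all $2N$ links. Hence
\[
\rms{u_e}^2\le\frac{\sigma_0^2\lambda^2}{2N}\tr\big[\mathcal L(I+\lambda\mathcal L)^{-2}\big]\le\frac{\sigma_0^2}{2N}\sum_{j=1}^{N-1}\frac\lambda{1+2\lambda j/N}\le\frac{\sigma_0^2\,\ell}4 .
\]
Thus $U_n\le2\sigma_0\sqrt\ell/\rho$. Using the first entry of the minimum in \eqref{eq:master}, the average risk is at most
\[
\frac{2\sigma_0^2}N+\frac{\sigma_0^2}{T^2}+\frac{6\sigma_0h\sqrt\ell}\rho+\frac{32\sigma_0^2\ell}{\rho^2T^2}+\frac{18\sigma_0^2}{T^3}+\frac{48\sigma_0^2\sqrt\ell}{\rho T^2}.
\]
Since $\ell\ge1$, this is the stated bound.

\textbf{(2) Lower bound.} After $T$ rounds, the output of a client depends on the data of at most $\min\{N,5T^2\}$ clients. Give all clients a common parameter, drawn from a Gaussian prior whose variance tends to infinity. In the limit, every client has Bayes risk at least $\sigma_0^2/(2\min\{N,5T^2\})$.

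If $h_0>0$, take $q_e=1/(2Nh_0)$. Then $\Theta_q\subseteq\Theta(h)$ and $T_q=2\sigma_0/h_0$. Lemma~\ref{lem:lower} gives $R^\star(q)\ge\sigma^2N/(64T_q)$, which corresponds to an average risk of at least $\sigma_0h_0/128$. The larger of the two bounds is at least a constant times the claimed sum.\hfill$\square$

\end{document}
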